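# Lower Bounds for Fixed Regularizers in Power-proportional Data Centers with Switching Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is a standard way to right-size data centers online: in each time slot, the load balancer minimizes the operational cost plus a Bregman divergence from its previous decision. For $N$ data centers with convex operational costs, Zhang, Zheng and Shroff showed that an entropic regularizer has competitive ratio at most $1+\kappa$, where $\kappa$ is the ratio of unit switching cost to minimum unit operational cost. We ask how far this can be improved with any strictly convex, continuously differentiable regularizer that is fixed in advance. Suppose that capacities may vary over time and that the demand varies within a fixed factor of at least 5. For $2\le N\le\sqrt\kappa$, the best ratio is $\Theta(N+(\kappa\ln N)^{1/3})$. For larger $N$, it is $\sqrt\kappa$ up to a factor $O(\sqrt{\ln N})$, and we find its exact order among separable regularizers. A rescaled entropic regularizer attains all the upper bounds.

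## I. Introduction

An operator of several data centers can save energy by sending work to the sites that are currently cheap and putting idle servers to sleep. Waking servers is costly, so the load balancer must trade operational cost against switching cost without knowing the future. Lin et al. [2], [3] modeled this as an online convex problem. They showed that the greedy algorithm is $(1+\kappa)$-competitive. Here $\kappa=\beta/e_0$, where $\beta$ is the largest unit switching cost and $e_0$ is a lower bound on the unit operational cost.

Since $\kappa$ can be very large, Zhang, Zheng and Shroff [1] turned to the regularization method of Buchbinder, Chen and Naor [4]. For linear operational costs, the method gives a logarithmic ratio that does not depend on $\kappa$. For convex costs, [1] proves the ratio $1+\beta/(e_0+C)$, where $C\ge0$ depends on the input and can be arbitrarily small. This leaves open whether a sharper analysis, or a better regularizer, gives a logarithmic ratio for convex costs too.

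In this paper we show that neither does, and we find the polynomial improvement that is possible. The regularizer may couple the data centers arbitrarily and may depend on all system parameters, but it is fixed before the input arrives. Our contributions, for $N\ge2$ and $\kappa\ge1$, are as follows.

1. Every fixed regularizer has competitive ratio $\Omega(\min\{N,\sqrt\kappa\})$ and $\Omega(\min\{\kappa,(\kappa\ln N)^{1/3}\})$. These bounds use equal switching costs, time-varying capacities, and demand that varies within a factor of 5.
2. When the demand varies within a fixed factor of at least 5, rescaling the regularizer of [1] is optimal up to a constant among all regularizers for $N\le\sqrt\kappa$. It is optimal up to a constant among separable regularizers for every $N$.
3. In the same setting, the algorithm of [1] with its original scaling, and with its parameter $\epsilon$ equal to the minimum demand, has worst-case ratio $\Theta(\min\{\kappa,\sqrt{\kappa\ln N}\})$.

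Section II reviews related work and Section III gives the model. Section IV analyzes the entropic regularizer, Section V gives the lower bounds, and Section VI concludes. The two longest proofs are in the Appendix.

## II. Related Work

Right-sizing was studied for one data center in [3], for several in [2], and for integral numbers of servers in [7]. The analysis in [1] follows [4]. Shi, Lin and Jiao [6] combined regularization with look-ahead for linear service costs.

The closest later work is that of Bansal and Coester [5], who give an $O(\log N)$-competitive algorithm for allocating a resource on a weighted star under monotone convex costs. Right-sizing fits their model if one extra point holds the unused resource and an additive constant is allowed. Their regularizer changes over time. They motivate this by observing that an adversary can shift and rescale the region in which it plays, which defeats the usual multiplicative updates. Our constructions exploit the same freedom and use hinge-shaped costs like theirs. They show that no fixed regularizer can replace the time-varying one: at $\kappa=N^2$ the best fixed regularizer has ratio $\Theta(N)$.

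Several lower bounds are known for particular methods. Andrew et al. [8] show that sublinear regret is incompatible with a constant competitive ratio, and Lemmas V.4 and V.5 express a similar tension. Goel et al. [9] bound Online Balanced Descent from below, and Zhang et al. [10] do so for greedy rules with a fixed weight on the switching cost. Fixed separable regularizers can also fail to give optimal regret [11]. Our round-trip construction was suggested by the linear lower bound for random walks of Coppersmith et al. [12]. We know of no earlier bound on the dependence on $N$ and $\kappa$ that covers all regularizers.

## III. System Model

We use the model of [1] without switching cost offsets. There are $N\ge2$ data centers with switching coefficients $\beta_i>0$, and $\beta=\max_i\beta_i$. Slot $t$ reveals a demand $D(t)\in[D_{min},D_{max}]$, where $D_{min}>0$, and cost functions $f_{i,t}$.

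Each $f_{i,t}$ is nondecreasing, convex and continuously differentiable up to a capacity $u_{i,t}\in[0,\infty]$, and is infinite beyond it. The capacities suffice to meet the demand. We assume $f_{i,t}(s)\ge e_0s$ and $\kappa=\beta/e_0\ge1$. As in [1], the idle cost $f_{i,t}(0)$ may be positive.

A schedule starts at $x_0=0$ and picks $x_t\in P_t=\{s\ge0:\sum_is_i\ge D(t)\}$. In slot $t$ it pays
$$\mathrm{OP}_t(x)=\sum_i f_{i,t}(x_{t,i}),\qquad \mathrm{SW}_t(x)=\sum_i\beta_i(x_{t,i}-x_{t-1,i})^+ .$$
We write $\mathrm{OP}$ and $\mathrm{SW}$ for the sums over $t=1,\dots,T$. The competitive ratio is the supremum, over all inputs, of the online cost divided by the optimal offline cost.

A *regularizer* is a strictly convex, continuously differentiable function $R$ on $\mathbb R^N_+$. It may depend on $N$, the $\beta_i$, $e_0$, $D_{min}$ and $D_{max}$. It is *separable* if $R(s)=\sum_iR_i(s_i)$. Put $\theta=\nabla R$ and
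$$B(x',x)=R(x')-R(x)-\langle\theta(x),x'-x\rangle .$$

> **Algorithm 1: Online regularization with a fixed $R$.** Start at $x_0=0$. In slot $t$, choose
> $$x_t=\operatorname*{argmin}_{s\in P_t}\ \sum_i f_{i,t}(s_i)+B(s,x_{t-1}).$$

The minimizer exists and is unique, because $B(\cdot,x)$ is strictly convex with bounded sublevel sets. We will use the standard identity
$$B(y,x)-B(y,x')=B(x',x)+\langle\theta(x)-\theta(x'),x'-y\rangle. \tag{1}$$

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert$ | total load $\sum_i x_i$ |
| $\lVert x\rVert$ | $\ell_1$ norm |
| $\mathbf 1$, $\mathbf e_j$ | all-ones vector, $j$-th unit vector |
| $x\vee y$, $x\wedge y$ | coordinatewise maximum and minimum |
| $J(x,x')$ | $B(x,x')+B(x',x)=\langle\theta(x)-\theta(x'),x-x'\rangle$ |
| $K$ | competitive ratio of Algorithm 1 |

## IV. The Entropic Regularizer

In this section we recall the guarantee of [1] and then prove the upper bounds that Section V will match.

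### A. The Known Guarantee

Let $\sigma=D_{min}/N$ and $\eta_0=\ln(1+D_{max}/\sigma)$. For $\eta>0$, let $R_\eta$ be the separable regularizer with
$$\theta_i(s)=\frac{\beta_i}{\eta}\ln\Big(1+\frac{s}{\sigma}\Big).$$
The first algorithm of [1], with $\epsilon=D_{min}$, is Algorithm 1 with $R_{\eta_0}$.

**Theorem IV.1** ([1]). *With $R_{\eta_0}$, the online cost is at most $1+\beta/(e_0+C)$ times the optimum, where*
$$C=\frac{\sum_t\langle\theta(x_t)-\theta(x_{t-1}),x_t\rangle}{\sum_tD(t)} .$$

On a long input where the decision stops changing, $C$ tends to zero. The input-independent bound that follows is therefore $1+\kappa$.

### B. Improved Guarantees

**Theorem IV.2.** *Algorithm 1 with $R_\eta$ satisfies the following.*

*(a) If $\eta=\eta_0$, then $K\le1+\min\{\kappa,\sqrt{\kappa\eta_0}\}$.*

*(b) For all $\eta>0$ and $\xi>0$,*
$$K\le\max\Big\{1,\frac{\eta_0}{\eta}\Big\}+\kappa\xi+\frac{4D_{max}}{\xi D_{min}}\max\{\eta,\ \ln(1+N\xi)\}.$$

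*Proof of (a).* Write $\theta_t=\theta(x_t)$ and $B_t=B(x_t,x_{t-1})$. The KKT conditions give
$$\theta_t-\theta_{t-1}=\mu_t\mathbf 1-g_t, \tag{2}$$
where $\mu_t\ge0$, and $|x_t|=D(t)$ if $\mu_t>0$. Here $g_t$ satisfies $f_{i,t}(s)\ge f_{i,t}(x_{t,i})+g_{t,i}(s-x_{t,i})$ for all $s\ge0$.

We have $g_t\ge0$. This follows from monotonicity of $f_{i,t}$ when $x_{t,i}>0$, and from (2) when $x_{t,i}=0$. So a coordinate can rise only if $\mu_t>0$. By induction $x_{t,i}\le D_{max}$, and hence $0\le\theta_{t,i}\le\bar\theta_i:=\beta_i\eta_0/\eta$.

Let $y$ be an optimal schedule. Then
$$\mathrm{OP}_t(x)-\mathrm{OP}_t(y)\le\langle g_t,x_t-y_t\rangle\le\langle\theta_t-\theta_{t-1},y_t-x_t\rangle .$$
Identity (1) at the origin gives $\sum_t\langle\theta_t-\theta_{t-1},x_t\rangle\ge\sum_tB_t$. Summation by parts gives
$$\sum_t\langle\theta_t-\theta_{t-1},y_t\rangle\le\sum_t\langle\bar\theta-\theta_{t-1},y_t-y_{t-1}\rangle\le\frac{\eta_0}{\eta}\mathrm{SW}(y).$$
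Thus, for every $\eta$,
$$\mathrm{OP}(x)+\sum_tB_t\le\mathrm{OP}(y)+\frac{\eta_0}{\eta}\mathrm{SW}(y). \tag{3}$$
This is the primal form of the dual bound in [1], [4]. We now use the terms $B_t$ to pay for switching.

A coordinate that rises by $d$ contributes at least $\beta_id^2/(2\eta(x_{t,i}+\sigma))$ to $B_t$. By Cauchy–Schwarz and $N\sigma\le|x_t|$,
$$\mathrm{SW}_t(x)^2\le4\eta\beta|x_t|B_t\le4\eta\kappa\,\mathrm{OP}_t(x)B_t\le\eta\kappa\,(\mathrm{OP}_t(x)+B_t)^2 .$$
Also $\mathrm{SW}_t(x)\le\beta|x_t|\le\kappa\,\mathrm{OP}_t(x)$. Summing either bound on $\mathrm{SW}_t(x)$ and applying (3) proves (a). ∎

Part (b) is proved in Appendix A. Its potential function tracks only a bounded amount of the load that the algorithm is missing relative to the offline schedule.

## V. Lower Bounds for Arbitrary Regularizers

In this section we state the main theorem and prove it by steering Algorithm 1 along costly cycles.

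**Theorem V.1.** *There is an absolute constant $c>0$ with the following property. Let all $\beta_i$ be equal, and let $D_{max}\ge5D_{min}$. Then for every regularizer $R$:*

*(a) $K\ge c\min\{\kappa,(\kappa\ln N)^{1/3}\}$.*

*(b) $K\ge c\min\{N,\sqrt\kappa\}$.*

*(c) If $R$ is separable and $N\ge\sqrt\kappa$, then $K\ge c\min\{\kappa,\sqrt{\kappa\ln(eN/\sqrt\kappa)}\}$.*

*(d) If $R=R_\eta$, then $K\ge c\min\{\kappa,\sqrt{\kappa\eta}\}$.*

Part (d) shows that Theorem IV.2(a) is tight up to a constant. The other parts give the following.

**Corollary V.2.** *Fix the ratio $D_{max}/D_{min}\ge5$, and define*
$$F(N,\kappa)=\begin{cases}N+(\kappa\ln N)^{1/3},&N\le\sqrt\kappa,\\[2pt] \min\{\kappa,\sqrt{\kappa\ln(eN/\sqrt\kappa)}\},&N>\sqrt\kappa.\end{cases}$$
*For any coefficients $\beta_i$, some $R_\eta$ has ratio $O(F)$. For equal coefficients, every separable regularizer has ratio $\Omega(F)$. For equal coefficients, every regularizer has ratio $\Omega(F)$ if $N\le\sqrt\kappa$, and $\Omega(\sqrt\kappa)$ otherwise.*

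*Proof.* The lower bounds are Theorem V.1(a)–(c).

If $N\le\sqrt\kappa$, put $Z=(\kappa\eta_0)^{1/3}$ and apply Theorem IV.2(b) with $\eta=\eta_0/Z$ and $\xi=Z/\kappa$. Since $\eta/\xi=Z$ and $\ln(1+N\xi)\le N\xi$, the ratio is $O(Z+N)$.

If $N>\sqrt\kappa$, put $L=\ln(eN/\sqrt\kappa)$, $\eta=L$ and $\xi=\sqrt{L/\kappa}$. Then $\ln(1+N\xi)\le2L$ and $\eta_0/\eta=O(1+\ln\kappa)$, so the ratio is $O(\sqrt{\kappa L})$. Theorem IV.2(a) supplies the bound $O(\kappa)$. ∎

For the proof of Theorem V.1, rescale so that $\beta_i=1$, $e_0=1/\kappa$ and $D_{min}=1$, and assume $K<\infty$. We may restrict attention to any subset of the data centers by giving the others capacity zero. The algorithm then uses the restriction of $R$, and its ratio is still at most $K$.

### A. Steering the Algorithm

Let $x,x',y$ be nonnegative vectors with totals in $[1,5]$. A *move* from $x$ to $x'$ with *comparator* $y$ consists of a vector $g\ge0$ and a number $\mu\ge0$ such that

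- $\theta(x')\ge\theta(x)-g+\mu\mathbf 1$, with equality wherever $x'_i>0$;
- $|y|\ge|x'|$ if $\mu>0$.

**Lemma V.3.** *For any infinite sequence of moves $x_{t-1}\to x_t$ with comparators $y_t$, and with $y_0=x_0$,*
$$\sum_{t\le T}\Big[\tfrac12\|x_t-x_{t-1}\|+\langle g_t,(x_t-y_t)^+\rangle\Big]\le K\sum_{t\le T}\Big[\tfrac12\|y_t-y_{t-1}\|+\langle g_t,(y_t-x_t)^+\rangle+\frac{11}{\kappa}\Big]+O(1), \tag{4}$$
*where the last term does not depend on $T$.*

*Proof.* An initial slot with capacities $x_0$ and demand $|x_0|$ brings every schedule to $x_0$.

For move $t$, use capacities $u=x_t\vee y_t$. Use demand $|x_t|$ if $\mu_t>0$, and demand 1 otherwise. Let $v=x_t\wedge y_t$, and let $\chi(q)=e^q$ for $q\le0$ and $\chi(q)=1+q$ for $q\ge0$. Choose $\zeta>0$ with $\zeta|g_t|\le e_0$, and set
$$f_{i,t}(s)=e_0u_i+g_{t,i}\,\zeta\,\chi\big((s-v_i)/\zeta\big),\qquad 0\le s\le u_i .$$
These costs are admissible, and both $x_t$ and $y_t$ are feasible.

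At $x_t$, the gradient of the objective in Algorithm 1 is $g_t+\theta(x_t)-\theta(x_{t-1})$. For any feasible $s$, its inner product with $s-x_t$ is at least $\mu_t(|s|-|x_t|)\ge0$. So the algorithm chooses $x_t$.

Its operational cost is at least $\langle g_t,(x_t-y_t)^+\rangle$. Since $|u|\le10$, that of $y_t$ is at most $\langle g_t,(y_t-x_t)^+\rangle+11/\kappa$. Finally, the switching cost of either schedule is half its $\ell_1$ length, up to a bounded term. ∎

All our lower bounds are derived from (4). They therefore remain valid if the definition of competitiveness allows an additive constant.

### B. The Cube-Root Bound

A weak regularizer makes the algorithm oscillate, and a strong one makes it stay at expensive sites. The next two lemmas quantify these effects. Put
$$\delta=44K/\kappa .$$

**Lemma V.4.** *If $\delta<1$, $x,x'\ge0$ and $2\le|x|\le4$, then $B(x',x)\ge(\|x'-x\|-\delta)/(4K)$.*

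*Proof.* Let $b=1/(4K)$, and choose $v\in\{\pm1\}^N$ with $\langle v,x'-x\rangle=\|x'-x\|$. For $s\in[0,b]$, let $z_s$ minimize $B(z,x)-s\langle v,z-x\rangle$ over $z\ge0$ with $\|z-x\|\le1$. Then $z_s$ is continuous in $s$, and $z_0=x$.

Suppose $z=z_s$ has $\|z-x\|<1$. Then $\theta(z)=\theta(x)+sv+l$, where $l\ge0$ is supported on $\{i:z_i=0\}$. Use the comparator $y=x\vee z$ and $\mu=s$. We can move from $x$ to $z$ with $g=s(\mathbf 1-v)$, and back with $g=s(\mathbf 1+v)+l$. Repeat these two moves. Since $y_i=x_i$ wherever $l_i>0$, inequality (4) gives
$$\|z-x\|\le K\big(2s\|z-x\|+22/\kappa\big),$$
so $\|z-x\|\le\delta$.

Thus $\|z_s-x\|$ never lies in $(\delta,1)$, and continuity gives $\|z_b-x\|\le\delta$. By convexity, $z_b$ minimizes its objective over the whole orthant. Comparing with $x'$ gives $B(x',x)-b\|x'-x\|\ge-b\delta$. ∎

**Lemma V.5.** *If $0\le x\le2x'$ and $2\le|x'|\le|x|\le4$, then $J(x,x')\le60K$.*

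*Proof.* To move from $x$ to $x'$, take
$$\mu=\max_i(\theta_i(x')-\theta_i(x))^+,\qquad g=\theta(x)-\theta(x')+\mu\mathbf 1 .$$
If $\mu=0$, let $y=x'/2$. Otherwise some $g_j$ is zero, and we let $y=x'/2+(|x'|/2)\mathbf e_j$. In both cases $\langle g,(y-x')^+\rangle=0$ and $\langle g,(x'-y)^+\rangle=\langle g,x'\rangle/2$.

Define the return move in the same way, and repeat. The two comparators are at distance at most 8, so (4) gives $\langle g,x'\rangle/2\le K(8+22/\kappa)\le30K$. Hence
$$J(x,x')=\langle g,x-x'\rangle-\mu(|x|-|x'|)\le\langle g,x'\rangle\le60K. \qquad ∎$$

*Proof of Theorem V.1(a) and (d).* If $\delta\ge1$, then $K\ge\kappa/44$ and both parts hold. So let $\delta<1$.

For (d), take $x=2\mathbf e_1$ and $x'=(2+2\delta)\mathbf e_1$. Then $B(x',x)\le\delta^2/\eta$, while Lemma V.4 gives $B(x',x)\ge\delta/(4K)$. Hence $176K^2\ge\kappa\eta$.

For (a), first consider $x,x'\ge0$ of total 4 at distance 2. Cut the segment between them into $q=\lfloor1/\delta\rfloor$ pieces of length $\ell=2/q\ge2\delta$. Let $\varphi$ be $B(\cdot,x)$ as a function of length along the segment. On each piece $[s,s+\ell]$, convexity and Lemma V.4 give
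$$\ell\big(\varphi'(s+\ell)-\varphi'(s)\big)\ge\varphi(s+\ell)-\varphi(s)-\ell\varphi'(s)\ge\frac{\ell}{8K}.$$
So $\varphi$ grows by at least $j\ell/(8K)$ on the $j$-th piece, and
$$B(x',x)\ge\frac{q+1}{8K}\ge\frac1{8K\delta}. \tag{5}$$

We now use the standard martingale argument for strongly convex functions (see, e.g., [13]). Keep $2^k$ data centers, where $k=\lfloor\log_2N\rfloor$. To each dyadic block of indices, associate the vector that spreads load 2 evenly over all centers and another load 2 evenly over the block.

Each non-leaf vector is the midpoint of its two children and is at distance 2 from both. Let $x$ be the root vector. By (5), the average of $B(\cdot,x)$ over two children exceeds its value at their parent by at least $1/(8K\delta)$. So some leaf $x'$ has $B(x',x)\ge k/(8K\delta)$. Since $x\le2x'$, Lemma V.5 gives $k\le480K^2\delta$, that is, $K^3\ge k\kappa/21120$. ∎

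### C. Separable Regularizers

Here the offline schedule parks a little load at the center that the algorithm is slowest to fill. Meanwhile the algorithm repeatedly switches a comparable load on and off at many other centers.

*Proof of Theorem V.1(c).* For $N<18\sqrt\kappa$ the claim follows from part (b). Otherwise let
$$L=\big\lfloor\min\{\kappa,\log_2(N/(9\sqrt\kappa))\}\big\rfloor\ge1,\qquad q=2\big\lceil\sqrt{\kappa/L}\,\big\rceil .$$
Then $2^{L+1}q\le8N/9\le N-1$. Let $j$ maximize $R_j'(1/q)-R_j'(0)$, and call the maximum $\Lambda$.

For $m=2q,4q,\dots,2^Lq$, the intervals $[1/m,2/m]$ lie in $[0,1/q]$ and have disjoint interiors. So for some such $m$, the increment of $R_i'$ on $[1/m,2/m]$ averages at most $\Lambda/L$ over $i\ne j$. At least $(N-1)/2\ge m$ of these centers have increment at most $2\Lambda/L$. Select $m$ of them.

For each selected center, choose a subinterval of length $1/(qm)$ on which the increment is at most $a=2\Lambda/(qL)$. Let $v$ hold the left endpoints, with zeros elsewhere, so that $1\le|v|\le2$.

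Start at $v$ with comparator $y=v+(2/q)\mathbf e_j$, and perform the following pair of moves $qL/2$ times.

1. With $\mu=a$, raise the selected centers to their right endpoints, and raise $x_j$ so that $R_j'$ grows by $a$.
2. With $\mu=0$, return the selected centers to their left endpoints.

In both moves, $g=\theta(x)-\theta(x')+\mu\mathbf 1$ is nonnegative and $g_j=0$. The total growth of $R_j'$ is $\Lambda$, so $x_j\le1/q$ and $|x'|\le|y|$ throughout. Also $y_i\le x'_i$ for $i\ne j$, so $\langle g,(y-x')^+\rangle=0$.

Close the cycle by a move to $v$ with $\mu=0$ and comparator $v$. Repeating the cycle, (4) gives
$$\frac L2\le K\Big(\frac2q+\frac{22qL}{\kappa}\Big)\le89K\sqrt{L/\kappa}.$$
Hence $K\ge\sqrt{\kappa L}/178$. ∎

### D. General Regularizers

For part (b), the difficulty is that changing one coordinate changes every partial derivative. Moreover, $R$ may have sharp corners that hold the algorithm still.

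The proof in Appendix B has two steps. First, we run round trips near an arbitrary point of a cube. If $K$ is much smaller than $\min\{N,\sqrt\kappa\}$, some step of these trips must admit no costly detour. This forces a nearby corner, meaning a small set of loads with very many well-separated gradients. Second, a volume argument shows that $R$ cannot have such corners near every point of the cube. The resulting constant $c$ is very small, and we have not optimized it.

## VI. Conclusion

We studied the best competitive ratio that a fixed regularizer can achieve for right-sizing with convex costs, when the demand varies within a fixed factor of at least 5. The ratio is $\Theta(N+(\kappa\ln N)^{1/3})$ for $N\le\sqrt\kappa$, and a rescaled entropic regularizer attains it. The guarantee of [1] can thus be improved polynomially, but no fixed regularizer removes the dependence on $\kappa$. For $N>\sqrt\kappa$ our bounds match for separable regularizers. For nonseparable ones, a gap of $O\big(\sqrt{\ln(eN/\sqrt\kappa)}\big)$ remains open.

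## References

[1] M. Zhang, Z. Zheng, and N. B. Shroff. An online algorithm for power-proportional data centers with switching cost. arXiv:1803.07649, 2018.

[2] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. In *Proc. IGCC*, 2012.

[3] M. Lin, A. Wierman, L. L. H. Andrew, and E. Thereska. Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Trans. Networking*, 21(5), 2013.

[4] N. Buchbinder, S. Chen, and J. Naor. Competitive analysis via regularization. In *Proc. SODA*, 2014.

[5] N. Bansal and C. Coester. Online metric allocation. arXiv:2111.15169, 2021.

[6] M. Shi, X. Lin, and L. Jiao. Combining regularization with look-ahead for competitive online convex optimization. In *Proc. IEEE INFOCOM*, 2021.

[7] S. Albers and J. Quedenfeld. Algorithms for right-sizing heterogeneous data centers. arXiv:2107.14692, 2021.

[8] L. L. H. Andrew, S. Barman, K. Ligett, M. Lin, A. Meyerson, A. Roytman, and A. Wierman. A tale of two metrics: Simultaneous bounds on competitiveness and regret. In *Proc. COLT*, 2013.

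[9] G. Goel, Y. Lin, H. Sun, and A. Wierman. Beyond online balanced descent: An optimal algorithm for smoothed online optimization. In *Proc. NeurIPS*, 2019.

[10] L. Zhang, L. He, W. Jiang, and S. Lu. Revisiting smoothed online learning: Competitive ratio, dynamic regret with switching cost, and best of both worlds. arXiv:2610.24370, 2026.

[11] E. Johnson, D. Martínez-Rubio, C. Pike-Burke, and P. Rebeschini. On the necessity of adaptive regularisation: Optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.

[12] D. Coppersmith, P. Doyle, P. Raghavan, and M. Snir. Random walks on weighted graphs and applications to on-line algorithms. *J. ACM*, 40(3), 1993.

[13] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Proc. NIPS*, 2011.

[14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

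[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

## Appendix

### A. Proof of Theorem IV.2(b)

Let $\tau=\xi D_{min}$ and $\alpha=\tau/(4D_{max})$, and define
$$\Phi(y,x)=\max_{w\ge0,\ |w|\le\tau}\ \sum_i\int_0^{w_i}\big[\theta_i(\max\{y_i-v,x_i\})-\theta_i(x_i)\big]\,dv .$$
Then $\Phi\ge0$ and $\Phi(0,0)=0$. The derivative of the $i$-th integral with respect to $y_i$ is
$$\theta_i(\max\{y_i,x_i\})-\theta_i(\max\{y_i-w_i,x_i\})\in\big[0,\ (\beta_i/\eta)\ln(1+N\xi)\big].$$
For an optimal schedule $y$, put $\Gamma_t=\Phi(y_t,x_{t-1})-\Phi(y_t,x_t)+\mathrm{OP}_t(y)$. Telescoping gives
$$\sum_t\Gamma_t\le\mathrm{OP}(y)+\eta^{-1}\ln(1+N\xi)\,\mathrm{SW}(y). \tag{6}$$
We claim that
$$\mathrm{SW}_t(x)\le\beta\tau+(\eta/\alpha)\Gamma_t. \tag{7}$$

Let $d=(y_t-x_t)^+$. The $i$-th integrand of $\Phi(y_t,x_t)$ is positive exactly when $v<d_i$. So there is a maximizer $w\le d$ with $|w|=\min\{\tau,|d|\}$. Using this $w$ in $\Phi(y_t,x_{t-1})$ and applying (2),
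$$\Gamma_t\ge\langle w,\theta_t-\theta_{t-1}\rangle+\mathrm{OP}_t(y)\ge\mu_t|w|\ge0. \tag{8}$$
The second inequality holds because $\langle g_t,d\rangle\le\mathrm{OP}_t(y)$, by the subgradient inequality.

This proves (7) when $\mathrm{SW}_t(x)=0$. Otherwise $|x_t|=D(t)$, so $\sum_i(x_{t,i}+\sigma)\le2D_{max}$. We use
$$\theta_i(s)-\theta_i(s')\ge\frac{\beta_i(s-s')}{\eta(s+\sigma)}\qquad(s\ge s'\ge0). \tag{9}$$

**Case 1: $|w|\ge\tau/2$.** By (9), (2) and (8), $\mathrm{SW}_t(x)\le2\eta\mu_tD_{max}\le(\eta/\alpha)\Gamma_t$.

**Case 2: $|w|<\tau/2$.** Then $w=d$. Since $|x_t|\le|y_t|$, we also have $|(x_t-y_t)^+|\le|d|<\tau/2$.

In the lower bound for $\Phi(y_t,x_{t-1})$, enlarge each $w_i$ by $\alpha(x_{t,i}+\sigma)$. This adds at most $\tau/2$ to $|w|$, so it is allowed. On the added range, $y_{t,i}-v$ is at least
$$z_i:=\min\{y_{t,i},x_{t,i}\}-\alpha(x_{t,i}+\sigma).$$
We have $z\le x_t$ and $|x_t-z|\le\tau$. By (9), the added range improves (8) to
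$$\Gamma_t\ge\frac\alpha\eta\sum_i\beta_i(z_i-x_{t-1,i})^+\ge\frac\alpha\eta\big(\mathrm{SW}_t(x)-\beta\tau\big).$$

This proves (7). Sum it over $t$, and use (6) and $\beta\tau T\le\kappa\xi\,\mathrm{OP}(y)$. Adding (3) gives the theorem. ∎

### B. Proof of Theorem V.1(b)

Keep $n=\lfloor\min\{N,\sqrt\kappa\}\rfloor$ data centers. Suppose that $K\le c_0n$, where $c_0$ is a small absolute constant chosen at the end. Since $K\ge1$, we have $n\ge1/c_0$. In this appendix, $C$ denotes absolute constants that do not depend on $c_0$ or on the parameter $W$ below.

Set
$$r=\frac1{400n},\qquad o=\frac3n\mathbf 1,\qquad Q=o+[-r/2,r/2]^n .$$
Every point within distance $400r$ of $Q$ is strictly positive and has total in $[2,4]$. Since $\kappa\ge n^2$, we have $\delta\le Cc_0r$, and we may assume $\delta\le r$.

For $z\in Q$, define the continuous function
$$M(z)=\max\{B(x,z):\|x-z\|\le24r\}.$$
By convexity the maximum is attained at a point $z\pm24r\mathbf e_j$. Lemmas V.4 and V.5 give
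$$r/K\le M(z)\le60K. \tag{10}$$
The convex function $B(\cdot,z)$ takes values in $[0,M(z)]$ on this ball. Comparing its values at $x$ and $x\pm8r\mathbf e_i$ gives
$$\|\theta(x)-\theta(z)\|_\infty\le\frac{M(z)}{8r}\qquad\text{if }\|x-z\|\le16r. \tag{11}$$

**Lemma B.1.** *Let $W>1$. If $c_0$ is small enough, depending only on $W$, then every $z\in Q$ has a set $X_z$ with the following properties.*

*(i) Every $x\in X_z$ satisfies $\|x-z\|\le300r$ and $\|\theta(x)-\theta(z)\|_\infty\le3M(z)/r$.*

*(ii) At least $W^n$ sets of $\ell_1$-diameter at most $M(z)/r$ are needed to cover $\theta(X_z)$.*

*Proof.* Write $M=M(z)$ and $\phi=B(\cdot,z)$.

**Step 1: Two targets.** Choose $h=\pm12r\mathbf e_j$ with $\phi(z+2h)=M$. Let $y^+=z+4h$ and $y^-=z-h$, which are at distance $60r$. We claim that
$$\|x^+-y^+\|\le4r\ \text{ and }\ \|x^--y^-\|\le4r\quad\Longrightarrow\quad\|\theta(x^+)-\theta(x^-)\|_\infty\ge\frac M{68r}. \tag{12}$$

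By convexity, $\phi\le M/6$ within distance $4r$ of $z$. The point $z+2h$ is the midpoint of $x^+$ and $z-(x^+-y^+)$, so $\phi(x^+)\ge11M/6$. The point $\bar x=\frac15x^++\frac45x^-$ is within $4r$ of $z$. Therefore
$$\frac M5\le\frac15\phi(x^+)+\frac45\phi(x^-)-\phi(\bar x)\le\frac4{25}J(x^+,x^-),$$
where the second inequality uses the tangent planes at $x^+$ and $x^-$. Since $\|x^+-x^-\|\le68r$, (12) follows.

**Step 2: Steps toward a target.** For a target $y\in\{y^+,y^-\}$, define
$$p_0(x)=|y|-|x|,\qquad p_i(x)=x_i-y_i\quad(1\le i\le n).$$
These $n+1$ numbers sum to zero. Suppose $x,x'$ are within $400r$ of $z$, and $g_0,\dots,g_n\ge0$ satisfy
$$\theta_i(x')=\theta_i(x)-g_i+g_0\ \ (1\le i\le n),\qquad g_i>0\Rightarrow p_i(x')\ge0\ \ (0\le i\le n). \tag{13}$$
This gives a move with $\mu=g_0$ and comparator $y$, for which the term $\langle g,(y-x')^+\rangle$ in (4) vanishes. We call such a move *free*.

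Let $\rho=r/(n+1)$ and $E_y(x)=\sum_{i=0}^n(p_i(x)-\rho)^+$. Then
$$\|x-y\|\le2E_y(x)+2r,\qquad -60r\le E_{y^+}(x)-E_{y^-}(x)\le60r. \tag{14}$$
Put
$$\gamma=\frac1{50000},\qquad H=\Big\lceil\frac{3K}{\gamma^2}\Big\rceil,\qquad a=\frac M{100rH}.$$
A *step toward $y$* goes from $x$ to
$$x'=\operatorname*{argmin}_{s\ge0}\ B(s,x)+a\,(E_y(s)-r)^+ .$$
Comparing with $s=x$ shows that
$$E_y(x')\le\max\{r,E_y(x)\}. \tag{15}$$

If $x'$ is strictly positive, the optimality conditions give $\nu\in[0,a]$ and $g_0,\dots,g_n\in[0,\nu]$ that satisfy (13), where

- $\nu=a$ if $E_y(x')>r$, and $\nu=0$ if $E_y(x')<r$;
- $g_i=\nu$ if $p_i(x')>\rho$, and $g_i=0$ if $p_i(x')<\rho$.

In particular,
$$\|\theta(x')-\theta(x)\|_\infty\le a,\qquad\sum_{i=0}^ng_ip_i(x')\ge\nu r. \tag{16}$$

**Step 3: Round trips.** A *round* consists of $H$ steps toward $y^+$ followed by $200H$ steps toward $y^-$. Start at $y^-$ and repeat rounds forever. We show by induction that every round starts with $E_{y^-}\le r$.

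Suppose a round starts this way. By (14) and (15), $E_{y^+}\le61r$ in its first phase and $E_{y^-}\le121r$ in its second. So all its points are within $256r$ of $z$, and all its steps are free moves satisfying (16).

The starting point is within $4r$ of $y^-$, and hence within $16r$ of $z$. By (11) and (16), throughout the round
$$\|\theta(x)-\theta(z)\|_\infty\le\frac M{8r}+201Ha\le\frac{2.2M}r. \tag{17}$$
During the first phase, $\theta$ changes by at most $Ha=M/(100r)$ in the sup norm. By (12) and (14), $E_{y^+}$ stays above $r$. Thus $\nu=a$ in all $H$ steps of that phase.

Let $V(x)=B(y^-,x)$. Changing the target from $y^+$ to $y^-$ lowers exactly one of the $p_i$, say $p_k$ with $k\in\{0,j\}$, and lowers it by $60r$. Hence (1) and (16) give
$$V(x)-V(x')\ge\begin{cases}\nu r-60rg_k&\text{in the first phase},\\ \nu r&\text{in the second phase}.\end{cases} \tag{18}$$

At the start of the round, (11) gives $V(x)\le J(y^-,x)\le\frac M{4r}\cdot4r=M$. After the first phase, $V\le M+60rHa=1.6M$. If $E_{y^-}$ exceeded $r$ at the end of the round, then by (15) it would do so after every step of the second phase. Then $V$ would fall by at least $200Har=2M$, which is impossible because $V\ge0$. This completes the induction.

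**Step 4: Many steps act on many centers.** Consider sums over a long prefix of complete rounds. By (18), $60\sum g_k\ge\sum\nu-O(1)$, and the average of $\nu$ is at least $a/201$. By (13) and (17), $\sum g_i-\sum g_0=O(1)$ for every $i$. So every $g_i$ has average at least $a/12060-o(1)$, which eventually exceeds $4\gamma a$.

Call a step *wide* if the set $U=\{i\ge1:g_i\ge\gamma a\}$ has at least $2\gamma n$ elements. The sum $g_1+\dots+g_n$ is at most $an$ in a wide step and at most $3\gamma an$ in any other step. So at least a $\gamma$ fraction of the steps in every long prefix are wide.

**Step 5: Some wide step has no detour.** Take a wide step $x\to x'$ with multipliers $g$. For $\omega\in\prod_{i=0}^n[0,g_i]$, let
$$x_\omega=\operatorname*{argmin}_{s\ge0}\ B(s,x)+\sum_{i=0}^n\omega_i\,p_i(s)^+ .$$
This minimizer is unique and continuous in $\omega$. Also $x_g=x'$, because $g_i>0$ implies $p_i(x')\ge\rho>0$.

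Suppose $\|x_\omega-x'\|\le\gamma n\rho$. Then $x_\omega$ is within $257r$ of $z$ and is strictly positive. Its optimality conditions give a free move $x\to x_\omega$ with multipliers $g'$ such that
$$0\le g'\le\omega,\qquad g'_i=\omega_i\ \text{ if }p_i(x_\omega)>0. \tag{19}$$
The multipliers $g-g'$ then give a free move $x_\omega\to x'$.

Call $x_\omega$ a *detour* if $\|x_\omega-x'\|=\gamma n\rho$. This distance is at least $\gamma r/2$. Suppose that every wide step has a detour, and insert one into each wide step. A round now has at most $402H$ moves, and the comparator travels $120r$ per round. Averaging (4) over rounds and using Step 4,
$$50\gamma^2rH\le K\Big(60r+\frac{402\cdot11H}{\kappa}\Big)\le20\gamma^2rH+101H\delta .$$
Since $\delta\le Cc_0r$, this is false for small $c_0$.

So some wide step has no detour. By continuity, for this step $\|x_\omega-x'\|<\gamma n\rho$ for all $\omega$. Let $X_z$ be the set of these points $x_\omega$. They are within $257r$ of $z$, and (17) and (19) give the gradient bound in (i).

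**Step 6: Counting gradients.** Draw $\omega_i$ independently and uniformly from $[0,\gamma a]$ for $i\in U$. Set all other entries, including $\omega_0$, to zero.

Since $p_i(x')\ge\rho$ on $U$, fewer than $\gamma n$ indices of $U$ have $p_i(x_\omega)\le0$. By (19), at least $m=\lceil\gamma n\rceil$ indices $i\in U$ therefore satisfy
$$\theta_i(x_\omega)=\theta_i(x)-\omega_i .$$

Fix a set of $\ell_1$-diameter at most $M/r=100Ha$. If $\theta(x_\omega)$ lies in it, then for some $m$-element subset of $U$, those entries of $\omega$ lie in an $\ell_1$-ball of radius $100Ha$. The center of the ball depends only on the fixed set and the subset. A union bound over subsets bounds the probability by
$$2^n\frac{(200Ha)^m}{m!\,(\gamma a)^m}\le2^n\Big(\frac{200eH}{\gamma^2n}\Big)^m\le2^n(Cc_0)^{\gamma n}.$$
For small $c_0$ this is at most $W^{-n}$, which proves (ii). ∎

We now show that the sets $X_z$ cannot all exist when $W$ is large.

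**Step 7: Confining the gradients.** Let $z$ be uniform in $Q$, and put $S=\mathbb E\,J(z,o)>0$. Let $z^i$ be $z$ with its $i$-th coordinate replaced by $o_i$. The variable $z_i-o_i$ has mean zero and is independent of $z^i$. So by (11),
$$S=\sum_i\mathbb E\big[(\theta_i(z)-\theta_i(z^i))(z_i-o_i)\big]\le\frac n{16}\,\mathbb EM(z). \tag{20}$$

Define
$$G=\{v\in[-r/2,r/2]^n:\ B(o+v,o)\le4S\ \text{ and }\ B(o-v,o)\le4S\}.$$
This is a symmetric convex body. Since $B(z,o)\le J(z,o)$, Markov's inequality gives $\mathrm{vol}(G)\ge r^n/2$.

Let $G^\circ=\{u:\langle u,v\rangle\le1\text{ for all }v\in G\}$. The Blaschke–Santaló inequality [14] states that, for a symmetric convex body $G$, the product $\mathrm{vol}(G)\,\mathrm{vol}(G^\circ)$ is at most the squared volume of the Euclidean unit ball. That squared volume is at most $(2\pi e/n)^n$, so
$$\mathrm{vol}(G^\circ)\le\Big(\frac C{nr}\Big)^n. \tag{21}$$

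For $v\in G$, the tangent plane of $B(\cdot,o)$ at $z$ gives $\langle\theta(z)-\theta(o),v\rangle\le4S+J(z,o)$. Together with $G\subseteq[-r/2,r/2]^n$, this yields
$$\theta(z)-\theta(o)\in(4S+J(z,o))\,G^\circ,\qquad[-1,1]^n\subseteq\frac{nr}2\,G^\circ. \tag{22}$$

**Step 8: Double counting.** For each integer power $\lambda$ of two, let
$$A_\lambda=\{z\in Q:\ \lambda\le M(z)<2\lambda,\ \ 4S+J(z,o)\le nM(z)\}.$$
We use Minty's parametrization [15] of the graph of $\theta$:
$$w(x)=\theta(x)-\theta(o)+\frac\lambda{r^2}(x-o).$$
Partition $\mathbb R^n$ into cubical cells of side $\lambda/(rn)$. Call a cell *used* if it meets $w(X_z)$ for some $z\in A_\lambda$.

By Lemma B.1(i), every point of such a cell is within $308\lambda/r$ of $\theta(z)-\theta(o)$ in the sup norm. By (22), the cell lies in $156\,n\lambda\,G^\circ$. By (21), there are at most $(Cn)^n$ used cells.

Since $J(x,x')\ge0$,
$$\|w(x)-w(x')\|_2^2\ge\|\theta(x)-\theta(x')\|_2^2+\frac{\lambda^2}{r^4}\|x-x'\|_2^2 .$$
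If $w(x)$ and $w(x')$ lie in the same cell, the left side is at most $\lambda^2/(r^2n)$. Cauchy–Schwarz then gives
$$\|\theta(x)-\theta(x')\|\le\lambda/r,\qquad\|x-x'\|\le r. \tag{23}$$

By the first bound in (23) and Lemma B.1(ii), $w(X_z)$ meets at least $W^n$ cells for every $z\in A_\lambda$. By the second bound and Lemma B.1(i), all $z$ for which $w(X_z)$ meets a given cell lie in one $\ell_1$-ball of radius $301r$. Such a ball has probability at most $602^n/n!\le(C/n)^n$.

These balls, one per used cell, cover $A_\lambda$ at least $W^n$ times. Hence
$$\Pr(z\in A_\lambda)\le(C/W)^n .$$

**Step 9: The contradiction.** Outside all the sets $A_\lambda$ we have $M(z)<(4S+J(z,o))/n$. By (10), $A_\lambda$ is empty for $\lambda>60K$. So by (20),
$$\mathbb EM\le\frac{5S}n+\sum_{\lambda\le60K}2\lambda\Big(\frac CW\Big)^n\le\frac5{16}\,\mathbb EM+240K\Big(\frac CW\Big)^n .$$
Now use $\mathbb EM\ge r/K$ from (10), together with $K\le n$ and $r=1/(400n)$. We obtain
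$$1\le Cn^3(C/W)^n .$$
For a large enough absolute constant $W$, this fails for every $n\ge1$. Fix such a $W$, and choose $c_0$ as Lemma B.1 requires. The assumption $K\le c_0n$ is then contradictory, so
$$K>c_0n\ge\frac{c_0}2\min\{N,\sqrt\kappa\}. \qquad ∎$$
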